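\documentclass[letterpaper,conference,10pt]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}

\def\bs{\boldsymbol}
\newcommand{\one}{\bs 1_n}
\newcommand{\zero}{\bs 0_n}
\newcommand\bit[1]{\textit{\textbf{#1}}}
\newcommand\oprocend{\unskip\hfill$\square$}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the SIS Threshold Theorem under Markovian Mobility on Strongly Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the threshold theorem of Abhishek and Srivastava for an SIS epidemic with positive infection rates, in which all individuals move among finitely many regions according to the same irreducible continuous time Markov chain. The proof rests on one identity: along every positive solution, the weighted reciprocals of the infected populations obey a linear consensus equation with an input. Positivity of linear Metzler systems then gives one explicit estimate at or below the threshold and one above it. Each estimate yields stability and (almost) global attractivity together. The endemic equilibrium is obtained by maximizing a sum over a compact set. Besides basic facts on differential equations, we quote only the Perron--Frobenius theorem and the convergence of finite irreducible Markov chains.
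\end{abstract}

\section{INTRODUCTION}

A basic question about a spreading process is whether it dies out or persists. For the Susceptible-Infected-Susceptible (SIS) model in one well-mixed population, the answer takes a few lines. The infected fraction solves a logistic equation, so its reciprocal solves a linear one. This is the classical substitution for Bernoulli equations.

When individuals travel between regions, the logistic equations are coupled and the regional populations vary with time. Abhishek and Srivastava~\cite[Theorem~1]{AS19} showed that, under Markovian mobility on a strongly connected network, the sign of one eigenvalue still decides between extinction and convergence to an endemic state. Here we show that the reciprocal substitution also survives the coupling, and we use it to prove their theorem in full.

Threshold results for networks go back to Lajmanovich and Yorke~\cite{LY76}, who compared a solution with the endemic state through the extreme ratios of their coordinates. SIS models with travel between patches were studied by Allen et al.~\cite{ABLN07}. For a related model, Gao and Ruan~\cite{GR11} proved global stability of the endemic state when the disease is non-fatal and does not affect travel.

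The proofs known to us follow two routes. The first uses Lyapunov functions. The proof in~\cite{AS19} combines diagonal solutions of Lyapunov inequalities, an integral correction for the varying populations, Barbalat's lemma, M-matrix theory and Brouwer's theorem. Its multi-layer sequel~\cite{AS22} replaces the integral correction by input-to-state stability of cascades. For autonomous dispersal models, Li and Shuai~\cite{LS10} build Lyapunov functions from the matrix-tree theorem.

The second route freezes the populations at their limit and appeals to the theory of monotone systems. Yeo~\cite{Yeo20} treats the present model with symmetric mobility in this way, using Hirsch's convergence theorem for concave monotone flows~\cite{Hirsch84} and Vidyasagar's theorem on triangular systems~\cite{Vid80}. For asymmetric mobility, Chen et al.~\cite[proof of Lemma~3.2]{CSSW19} handle the frozen system with a theorem of Zhao and Jing~\cite{ZJ96}. These arguments are brief because the global convergence is supplied by the quoted theorems.

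Our contribution has two parts. First, we derive an exact equation for the reciprocals of the infected populations, valid without freezing the populations. Second, we deduce the theorem from this equation by linear comparison, with none of the machinery above, and obtain convergence rates along the way. The ingredients are classical: the Bernoulli substitution, ratios to a positive vector as in~\cite{LY76}, positivity of Metzler systems~\cite{Smith95}, and Perron's method of maximal subsolutions. We are not aware of an earlier proof that combines them through this equation.

Section~\ref{sec:model} recalls the model and derives the reciprocal equation. Section~\ref{sec:analysis} proves the theorem, with the existence argument in the Appendix. Section~\ref{sec:ill} gives two examples, and Section~\ref{sec:concl} concludes.

\medskip
\noindent{\it Mathematical notation:}
We write $\bs a\ge\bs b$ and $\bs a\gg\bs b$ for weak and strict inequality in every coordinate, and $\bs a>\bs b$ when $\bs a\ge \bs b$ and $\bs a\ne\bs b$. The norm $\|\cdot\|$ is the maximum norm. The diagonal matrices built from $\bs p,\bar{\bs p},\bs u$ are $P,\bar P,U$. A matrix is Metzler if its off-diagonal entries are non-negative, and $\mu(M)$ is the largest real part of an eigenvalue of $M$.

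\section{SIS Model under Markovian Mobility}\label{sec:model}

There are $n$ regions. Individuals move from region $i$ to region $j\neq i$ at rate $q_{ij}\ge0$. The generator matrix $Q=(q_{ij})$ has diagonal entries $-\nu_i$, where $\nu_i=\sum_{j\ne i}q_{ij}$. Region $i$ holds a fraction $x_i>0$ of the total population, and a fraction $p_i$ of its occupants are infected. Its infection and recovery rates, $\beta_i>0$ and $\delta_i\ge0$, are the entries of the diagonal matrices $B$ and $D$. For any $\bs a\gg\zero$, define the matrix $L(\bs a)$ by
\[
(L(\bs a)\bs r)_i=\sum_{j\ne i}q_{ji}\frac{a_j}{a_i}(r_i-r_j),\qquad \bs r\in\mathbb R^n .
\]
Thus $-L(\bs a)$ is Metzler and $L(\bs a)\one=\zero$. The model of~\cite{AS19} is
\begin{subequations}\label{eq:model}
\begin{align}
\dot{\bs p}&=(B-D-L(\bs x)-PB)\bs p,\label{eq:p}\\
\dot{\bs x}&=Q^\top\bs x.\label{eq:x}
\end{align}
\end{subequations}
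As in~\cite{AS19}, the state space consists of the pairs with $\bs p\in[0,1]^n$, $\bs x\gg\zero$ and $\one^\top\bs x=1$. All notions of stability refer to this set.

\begin{assumption}\label{as:irr}
The matrix $Q$ is irreducible, that is, the mobility network is strongly connected.\oprocend
\end{assumption}

We quote two textbook facts; see, e.g.,~\cite{Bullo}.

\smallskip
\noindent(F1) Every irreducible Metzler matrix $M$ has an eigenvector $\bs u\gg\zero$ with eigenvalue $\mu(M)$.

\smallskip
\noindent(F2) Under Assumption~\ref{as:irr}, there is a unique $\bs v\gg\zero$ with $Q^\top\bs v=\zero$ and $\one^\top\bs v=1$. There are also $C,\alpha>0$ such that every solution of~\eqref{eq:x} with $\one^\top\bs x(0)=1$ satisfies
\[
\|\bs x(t)-\bs v\|\le Ce^{-\alpha t}\|\bs x(0)-\bs v\|,\qquad t\ge0.
\]

Put $L^*=L(\bs v)$ and $A=B-D-L^*$, an irreducible Metzler matrix. Along a solution, let
\[
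y_i=x_ip_i,\qquad \xi_i=v_i/x_i .
\]
The infected populations $y_i$ are the usual variables of patch models~\cite{ABLN07}.

\begin{proposition}[\bit{Reciprocal equation}]\label{prop:rec}
Let Assumption~\ref{as:irr} hold. Fix $\bs u\gg\zero$, let $G=\operatorname{diag}(g_1,\dots,g_n)$ satisfy $A\bs u=G\bs u$, and put $z_i=v_iu_i$. While a solution of~\eqref{eq:model} has $\bs p,\bs x\gg\zero$, the ratios $s_i=z_i/y_i$ satisfy
\begin{equation}\label{eq:s}
\dot{\bs s}=-(L(\bs y)+G)\bs s+BU\bs\xi .
\end{equation}
\end{proposition}
\medskip

\begin{proof}
The product rule and~\eqref{eq:model} give
\begin{equation}\label{eq:y}
\dot y_i=(\beta_i-\delta_i-\nu_i-\beta_ip_i)y_i+\sum_{j\ne i}q_{ji}y_j .
\end{equation}
Multiplying row $i$ of $(A-G)\bs u=\zero$ by $v_i$, and using $\sum_{j\ne i}q_{ji}v_j=\nu_iv_i$, gives
\begin{equation}\label{eq:z}
0=(\beta_i-\delta_i-\nu_i-g_i)z_i+\sum_{j\ne i}q_{ji}z_j .
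\end{equation}
Since $s_iy_i=z_i$ is constant, $y_i\dot s_i=-s_i\dot y_i$. Subtracting $s_i$ times~\eqref{eq:y} from~\eqref{eq:z} therefore yields
\[
y_i\dot s_i=(\beta_ip_i-g_i)z_i+\sum_{j\ne i}q_{ji}y_j(s_j-s_i).
\]
Divide by $y_i$ and note that $p_is_i=u_i\xi_i$.
\end{proof}

\begin{remark}[\bit{Where the nonlinearity goes}]
The matrix $L(\bs y)$ depends on the solution, so~\eqref{eq:s} is a linear time-varying equation along each given trajectory. We never need to estimate its entries. We use only that $-L(\bs y)$ is Metzler and annihilates $\one$.\oprocend
\end{remark}

\section{Analysis of SIS Model under Markovian Mobility}\label{sec:analysis}

An equilibrium is called disease-free if $\bs p=\zero$ and endemic otherwise. Write $\mu=\mu(B-D-L^*)$. The following is~\cite[Theorem~1]{AS19}.

\begin{theorem}[\bit{Existence and stability of equilibria}]\label{thm:main}
Consider~\eqref{eq:model} with all $\beta_i>0$ and $\delta_i\ge0$, under Assumption~\ref{as:irr}.
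\begin{enumerate}
\item[(i)] A solution with $\bs p(0)\in[0,1]^n$ has $\bs p(t)\in[0,1]^n$ for every $t>0$. If in addition $\bs p(0)>\zero$, then $\bs p(t)\gg\zero$ for every $t>0$.
\item[(ii)] The point $(\zero,\bs v)$ is a disease-free equilibrium.
\item[(iii)] An endemic equilibrium $(\bar{\bs p},\bs v)$ with $\bar{\bs p}\gg\zero$ exists if and only if $\mu>0$.
\item[(iv)] The equilibrium $(\zero,\bs v)$ is globally asymptotically stable if $\mu\le0$, and unstable if $\mu>0$.
\item[(v)] If $\mu>0$, then $(\bar{\bs p},\bs v)$ is asymptotically stable, and it attracts exactly the states with $\bs p(0)\ne\zero$.
\end{enumerate}
\end{theorem}
\medskip

We need one standard lemma, whose proof we include.

\begin{lemma}[\bit{Positivity}]\label{lem:pos}
Let $M(t)$ be continuous and Metzler on $[\tau,T]$, where $\tau<T$. Let $\bs w$ be continuously differentiable, with $\dot{\bs w}\ge M\bs w$ and $\bs w(\tau)\ge\zero$. Then $\bs w(T)\ge\zero$. If also $\bs w(\tau)\ne\zero$ and $M(T)$ is irreducible, then $\bs w(T)\gg\zero$.
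\end{lemma}

\begin{proof}
Replacing $\bs w$ by $e^{kt}\bs w$ and $M$ by $M+kI$ with $k$ large, we may assume that all entries of $M$ are non-negative. Now $\dot{\bs w}=M\bs w+\bs f$ with $\bs f\ge\zero$, and the Picard iterates of this linear equation are non-negative. Hence $\bs w\ge\zero$ and $\dot{\bs w}\ge\zero$.

If $w_i(T)=0$, then $w_i$ vanishes on $[\tau,T]$, so $0=\dot w_i(T)\ge\sum_jm_{ij}(T)w_j(T)$. Thus $w_j(T)=0$ whenever $m_{ij}(T)>0$. Irreducibility then forces $\bs w(T)=\zero$, and so $\bs w(\tau)=\zero$.
\end{proof}

\medskip
\noindent\textit{Proof of Theorem~\ref{thm:main}:}
Equation~\eqref{eq:x} conserves $\one^\top\bs x$, and Lemma~\ref{lem:pos} gives $\bs x(t)\gg\zero$. The matrix in~\eqref{eq:p} is Metzler and irreducible. So, while the solution exists, the lemma gives $\bs p(t)\ge\zero$, with $\bs p(t)\gg\zero$ for $t>0$ if $\bs p(0)>\zero$. Applied to
\[
\tfrac{d}{dt}(\one-\bs p)=-(L(\bs x)+PB)(\one-\bs p)+D\bs p,
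\]
it gives $\bs p(t)\le\one$. The solution therefore exists for all $t\ge0$, and (i) holds. Statement (ii) follows by substitution. The Appendix constructs $\bar{\bs p}$ when $\mu>0$.

For the rest of the proof, set
\[
\eta(\tau)=\sup_{t\ge\tau}\|\bs\xi(t)-\one\|.
\]
By (F2), $\eta$ is finite, $\eta(\tau)\to0$ as $\tau\to\infty$, and $\eta(0)\to0$ as $\bs x(0)\to\bs v$. Since (F2) gives stability and convergence of $\bs x$, only $\bs p$ remains to be controlled. If $\bs p(0)=\zero$, then $\bs p\equiv\zero$, so we assume $\bs p(0)\ne\zero$. By (i), Proposition~\ref{prop:rec} then applies for all $t>0$.

\smallskip
\noindent\textbf{Stability of the disease-free equilibrium:}
Let $\mu\le0$. By (F1), we can take $\bs u\gg\zero$ with $G=\mu I$ in Proposition~\ref{prop:rec}. Put $c=\min_i\beta_iz_i>0$. Since $x_i\le1$, equation~\eqref{eq:s} gives
\[
\dot{\bs s}\ge-L(\bs y)\bs s+c\one .
\]
Let $h=\max_iy_i/z_i$, so that $\min_is_i=1/h$ for $t>0$. For $\tau>0$, the vector $\bs w=\bs s-\big(1/h(\tau)+c(t-\tau)\big)\one$ satisfies $\dot{\bs w}\ge-L(\bs y)\bs w$ and $\bs w(\tau)\ge\zero$. By Lemma~\ref{lem:pos}, $1/h(t)\ge1/h(\tau)+c(t-\tau)$ for $t\ge\tau$. Letting $\tau\to0$, we obtain
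\begin{equation}\label{eq:dfe}
h(t)\le\frac{h(0)}{1+c\,h(0)\,t}.
\end{equation}
Now $p_i(t)\le u_i(1+\eta(0))h(t)$, and $h(0)\to0$ as $\bs p(0)\to\zero$. Hence $(\zero,\bs v)$ is stable and attracts every solution. In particular, there is no endemic equilibrium, which completes (iii).

\smallskip
\noindent\textbf{Stability of the endemic equilibrium:}
Let $\mu>0$. Since $A\bar{\bs p}=B\bar P\bar{\bs p}$, we can take $\bs u=\bar{\bs p}$ and $G=B\bar P$ in Proposition~\ref{prop:rec}. For $\tilde{\bs s}=\bs s-\one$, equation~\eqref{eq:s} becomes
\[
\dot{\tilde{\bs s}}=-(L(\bs y)+G)\tilde{\bs s}+G(\bs\xi-\one).
\]
Put $\gamma=\min_i\beta_i\bar p_i>0$. Fix $\tau\ge0$ with $\bs p(\tau)\gg\zero$, and let $b(t)=e^{-\gamma(t-\tau)}\|\tilde{\bs s}(\tau)\|$. Both vectors $\bs w=(b+\eta(\tau))\one\pm\tilde{\bs s}$ are non-negative at time $\tau$, and for $t\ge\tau$,
\begin{multline*}
\dot{\bs w}+(L(\bs y)+G)\bs w=b\,(G-\gamma I)\one\\
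+G\big(\eta(\tau)\one\pm(\bs\xi-\one)\big)\ge\zero .
\end{multline*}
By Lemma~\ref{lem:pos} they stay non-negative, that is,
\begin{equation}\label{eq:end}
\|\tilde{\bs s}(t)\|\le e^{-\gamma(t-\tau)}\|\tilde{\bs s}(\tau)\|+\eta(\tau),\qquad t\ge\tau .
\end{equation}
Letting $t\to\infty$ and then $\tau\to\infty$ shows that $\bs s\to\one$. Therefore $p_i=\bar p_i\xi_i/s_i\to\bar p_i$.

For initial states near $(\bar{\bs p},\bs v)$ we may take $\tau=0$. As the initial state tends to $(\bar{\bs p},\bs v)$, both $\|\tilde{\bs s}(0)\|$ and $\eta(0)$ tend to zero. By~\eqref{eq:end}, so does $\sup_{t\ge0}\|\bs p(t)-\bar{\bs p}\|$. This proves (v), and with it the uniqueness of the endemic equilibrium.

Finally, there are solutions starting arbitrarily close to $(\zero,\bs v)$ that converge to $(\bar{\bs p},\bs v)$. So $(\zero,\bs v)$ is unstable, which completes (iv).\hfill$\blacksquare$

\medskip
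\begin{corollary}[\bit{Rates of convergence}]\label{cor:rates}
Under the hypotheses of Theorem~\ref{thm:main}, as $t\to\infty$,
\begin{enumerate}
\item[(i)] $\|\bs p(t)\|=O(1/t)$ if $\mu\le0$;
\item[(ii)] $\|\bs p(t)-\bar{\bs p}\|=O(e^{-\min\{\alpha,\gamma\}t/2})$ if $\mu>0$ and $\bs p(0)\ne\zero$.
\end{enumerate}
Here $\alpha$ is as in (F2), $\gamma=\min_i\beta_i\bar p_i$, and the implied constants may depend on the initial state.
\end{corollary}

\begin{proof}
Statement (i) follows from~\eqref{eq:dfe}. For (ii), take $\tau=t/2$ in~\eqref{eq:end}. The vector $\tilde{\bs s}$ is bounded for large times, and $\eta(\tau)=O(e^{-\alpha\tau})$ by (F2).
\end{proof}

\begin{remark}[\bit{Persistence}]
A proof of (v) must rule out that $\bs p\to\zero$ while $\bs x(t)$ is still varying. Instability of the disease-free equilibrium, which is invoked at this step in~\cite{AS19}, does not by itself exclude this. Here no separate argument is needed, because the upper bound on $\bs s$ in~\eqref{eq:end} is a lower bound on every infected population.\oprocend
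\end{remark}

\section{Illustrations}\label{sec:ill}

First take identical regions, with $\beta_i=\beta$ and $\delta_i=\delta$, so that $\mu=\beta-\delta$. Let $\bs x(0)=\bs v$ and $\bs p(0)=p_0\one$ with $0<p_0\le1$. Then $\bs p$ remains a multiple of $\one$, and~\eqref{eq:s} reduces to the scalar Bernoulli substitution. If $\mu=0$, then $p_i(t)=p_0/(1+\beta p_0t)$, so the order in Corollary~\ref{cor:rates}(i) is attained. If $\mu>0$, then $\bar{\bs p}=(\mu/\beta)\one$, $\gamma=\mu$ and $\eta=0$, and~\eqref{eq:end} is an equality.

Next take arbitrary $\beta_i>0$ and no recovery, $D=0$. Then $(\one,\bs v)$ is an endemic equilibrium, so $\mu>0$, and~\eqref{eq:end} holds with $\gamma=\min_i\beta_i$. This case is within the statement of~\cite[Theorem~1]{AS19}, although the fixed-point map used there involves the inverse of $L^*+D$, which is now singular. The present proof needs no exception for it.

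\section{Conclusions}\label{sec:concl}

For the SIS model with positive infection rates and irreducible Markovian mobility, the weighted reciprocals of the infected populations satisfy a linear consensus equation along each positive solution. Weights from the Perron eigenvector give extinction when $\mu\le0$. Weights from the endemic equilibrium give its stability and almost global attractivity when $\mu>0$. The argument uses that susceptible and infected individuals move alike, and we make no claim for mobility that depends on disease status or for the multi-layer model of~\cite{AS22}.

\appendix
\subsection{Proof of Theorem~\ref{thm:main} (iii): Construction of the endemic equilibrium}

Let $\mu>0$. We seek a positive zero of $F(\bs p)=(A-PB)\bs p$, whose coordinates are
\[
F_i(\bs p)=\beta_ip_i(1-p_i)-\delta_ip_i+\sum_{j\ne i}q_{ji}\frac{v_j}{v_i}(p_j-p_i).
\]
By (F1), choose $\bs u\gg\zero$ with $A\bs u=\mu\bs u$, scaled so that $u_i\le\min\{1,\mu/\beta_i\}$ for all $i$. Then $F_i(\bs u)=(\mu-\beta_iu_i)u_i\ge0$, so the compact set
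\[
K=\{\bs p\;|\;\bs u\le\bs p\le\one,\ F(\bs p)\ge\zero\}
\]
is not empty. Let $\bar{\bs p}$ maximize $\one^\top\bs p$ over $K$.

Suppose that $F_i(\bar{\bs p})>0$ for some $i$. The formula for $F_i$ shows that $\bar p_i<1$. A small increase of $\bar p_i$ keeps $F_i$ positive and does not decrease any $F_j$ with $j\ne i$. It thus gives a point of $K$ with a larger sum, a contradiction. Hence $F(\bar{\bs p})=\zero$ and $\bar{\bs p}\ge\bs u\gg\zero$.\hfill$\blacksquare$

\end{document}
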